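# Uniqueness of the Index Variable in Large Factor Models with Varying Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large dynamic covariance matrices are often modelled by a few latent factors whose loadings depend on an index variable. We ask whether one panel can follow such a model for two different indices. Suppose that both indices are scalar, that both models have $K$ pervasive factors, Lipschitz loadings and bounded error covariance, and that the factors have conditional densities. We prove that conditioning only on the information shared by the two indices leaves at most $K+2$ pervasive factors, however the indices are related. The loading space is therefore identified unless, on some set of states, the panel is asymptotically a constant-loading model with at most $K+2$ factors. The number $K+2$ is attained with independent indices and Gaussian factors.

We also prove eigenvalue inequalities in every fixed dimension which need no smoothness, pervasiveness or factor densities. Given a bounded joint density ratio and bounded conditional kurtosis, a fixed number $m$ of indices with $K$ factors each force a constant-loading model with $O(K^{m/(m-1)})$ factors. The exponent is optimal. The two-index inequality yields a consistent rule for selecting the index, under mixing conditions and a limit on the dependence between the candidates, when the unconditional covariance matrix has sufficiently many pervasive eigenvalues.

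*Keywords*: Approximate factor model, Identification, Large covariance matrix, State-varying loadings, Uncertainty principle

*JEL classification*: C14, C38, C55

## 1 Introduction

The covariance matrix of a large panel of asset returns is dense, and it changes with economic conditions. The approximate factor model of Chamberlain and Rothschild (1983),

$$X_t=\mathbf BF_t+u_t, \tag{1.1}$$

accounts for the first feature. Fan, Liao and Mincheva (2013) estimate the covariance matrix of $X_t$ in this model when that of $u_t$ is sparse. To account for the second feature, one lets the $N\times K$ loading matrix depend on an index variable:

$$X_t=\mathbf B(z_t)F_t+u_t. \tag{1.2}$$

Pelger and Xiong (2022) develop inference for the factors and loadings in (1.2). Wang, Peng, Li and Leng (2021), henceforth WPLL, estimate the conditional covariance matrix uniformly over the states. Both papers analyse S&P 500 returns with the VIX as the index. Motta, Hafner and von Sachs (2011) and Su and Wang (2017) use rescaled time instead.

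All of these papers take the index as given. Can two researchers who choose different indices both be right? The question matters because the index defines the covariance matrix being estimated and carries its economic interpretation. It is delicate because a variable such as the VIX comes from the same market as the factors. What one researcher calls a state may be part of what the other calls a factor.

The closest earlier discussion is in Sections 2.3 and 2.4 of Pelger and Xiong (2022, arXiv version). They ask how a factor can be told from a state, and they require $\mathsf E(F_tF_t'\mid z_t)$ to be constant. WPLL adopt the same condition. It normalises the factors for a given index, but Example 1 below shows that it does not stop an index and a factor from trading places. Pelger and Xiong also show, in polynomial examples, that extra factors can make up for an omitted state. Liu and Chen (2020) propose a search for the threshold variable in a two-regime factor model. We know of no earlier result describing when two indices can both be valid.

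We give three kinds of answer.

1. For two scalar indices with $K$ factors each, Lipschitz and pervasive loadings, and factors with conditional densities, the common part of the indices is itself an index with at most $K+2$ pervasive factors. Nothing is assumed about the joint law of the indices, and the exceptional configurations are classified. For $d$-dimensional indices with no common part, whose joint law is not singular with respect to the product law, the sharp number is $K+d(d+1)$.
2. For arbitrary loadings, and under moment and dependence conditions, we bound the eigenvalues of the unconditional covariance matrix for every $N$. In particular, suppose that a panel has no finite representation (1.1). Then no finite number of factors with fourth moments makes up for replacing the true index by an independent one.
3. The same bound supplies the separation between true and false candidates that is needed to select the index from data.

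Several ideas are borrowed. The first result is a measure-theoretic relative of the classical theorem that a doubly ruled surface is a plane or a quadric (Hilbert and Cohn-Vossen, 1952). Freezing one variable at finitely many values is a standard device for separately polynomial functions (Carroll, 1961). The common part of two variables is due to Gács and Körner (1973). Our Hilbert–Schmidt argument follows the uncertainty principle of Donoho and Stark (1989), and its scalar case is related to Rényi (1959). The exponent $m/(m-1)$ is that of Loomis and Whitney (1949), and its proof multiplies projections as in sequential quantum decoding (Sen, 2012).

Section 2 sets out the model and the extremal examples. Section 3 contains the assumptions and main theorems, Section 4 treats selection of the index, and Section 5 concludes. All proofs are in Appendix A. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm. The $k$-th largest eigenvalue is $\lambda_k(\cdot)$, and $\Pi_{\mathbf A}$ is the projection on the column space of $\mathbf A$. Minimum and maximum are denoted by $\wedge$ and $\vee$, and $x_+=x\vee0$.

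## 2 Model and examples

### 2.1 Model setting

Identification concerns the law of one observation, so we omit $t$ until Section 4. Consider two representations of the same square-integrable $N$-vector:

$$X=\mathbf B(z)F+u, \tag{2.1}$$

$$X=\mathbf C(w)G+v. \tag{2.2}$$

Here $F\in\mathbb R^K$, $G\in\mathbb R^L$, and the loadings are deterministic measurable functions. Put $\boldsymbol\Sigma_X=\mathsf E(XX')$, and $\boldsymbol\Sigma_X(y)=\mathsf E(XX'\mid y)$ for any random variable $y$.

An event is *common* if it agrees, up to null sets, both with an event determined by $z$ and with one determined by $w$. For Euclidean indices the common events are generated, up to null sets, by one random variable $s$, the *common part* of $z$ and $w$. It is almost surely a function of either index. If $w$ is a relabelling of $z$, we may take $s=z$. If their joint density is positive on a rectangle and zero elsewhere, then $s$ is constant, however high their correlation.

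We say that (2.1) is *$r$-static on a Borel set $A$*, where $\mathsf P(z\in A)>0$, if

$$\liminf_{N\to\infty}N^{-1}\lambda_{r+1}\big(\mathsf E[XX'\mid z\in A]\big)=0. \tag{2.3}$$

It is *nowhere $r$-static* if there is no such set. This property involves only the observable pair $(X,z)$.

When the law of $(z,w)$ has a density $\ell$ with respect to the product of its marginals, define

$$M=\mathsf E\Big[\ell(z,w)\,\big\|\mathsf E(FG'\mid z,w)\big\|_F^2\Big]. \tag{2.4}$$

Otherwise put $M=\infty$. If $\ell\le\bar\ell$, the Jensen and Cauchy–Schwarz inequalities give

$$M\le\bar\ell\,\big(\mathsf E\|F\|^4\,\mathsf E\|G\|^4\big)^{1/2}. \tag{2.5}$$

### 2.2 Panels with more than one index

In the examples, $u\sim N(0,\mathbf I_N)$ is independent of everything else, and $\boldsymbol\Lambda$ has bounded entries and satisfies $\boldsymbol\Lambda'\boldsymbol\Lambda=N\mathbf I$.

**Example 1.** Let $K\ge d+1$, and let $e(\cdot)$ be the spherical-coordinate map from $\mathbb R^d$ onto the unit sphere in $\mathbb R^{d+1}$. For $d=1$ it is $e(x)=(\cos x,\sin x)'$. Take independent $z,w,\xi,\zeta$, with $e(z)$ and $e(w)$ uniform on the sphere, $\xi\ge0$, $\xi^2\sim\chi^2_{d+1}$ and $\zeta\sim N(0,\mathbf I_{K-d-1})$. Set

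$$X=\boldsymbol\Lambda\begin{pmatrix}\zeta\\ \xi\,e(z)\otimes e(w)\end{pmatrix}+u .$$

Then (2.1) and (2.2) hold with $v=u$ and

$$F=\begin{pmatrix}\zeta\\ \xi e(w)\end{pmatrix},\qquad \mathbf B(z)=\boldsymbol\Lambda\,\mathrm{diag}\big(\mathbf I,\ e(z)\otimes\mathbf I_{d+1}\big),$$

$$G=\begin{pmatrix}\zeta\\ \xi e(z)\end{pmatrix},\qquad \mathbf C(w)=\boldsymbol\Lambda\,\mathrm{diag}\big(\mathbf I,\ \mathbf I_{d+1}\otimes e(w)\big).$$

Each model has $K$ standard Gaussian factors independent of its index, and smooth pervasive loadings. Yet the two indices are independent and $\|\Pi_{\mathbf B(z)}-\Pi_{\mathbf C(w)}\|=1$. Exactly $K+d(d+1)$ eigenvalues of $\boldsymbol\Sigma_X$ are of order $N$.

**Example 2.** Let $z_1,\dots,z_m$ be independent and uniform on $[0,2\pi]$, and let $\xi$ be an independent random sign. Choose trigonometric vectors $a_j(z_j)\in\mathbb R^{n_j}$ with $\mathsf E a_ja_j'=\mathbf I$ and $\|a_j\|^2=n_j$. Set

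$$X=\xi\,\boldsymbol\Lambda\big(a_1(z_1)\otimes\cdots\otimes a_m(z_m)\big)+u .$$

Exactly $r=\prod_jn_j$ eigenvalues of $\boldsymbol\Sigma_X$ are of order $N$. Each $z_j$ is a valid index, with $K_j=r/n_j$ factors $\xi\bigotimes_{i\ne j}a_i(z_i)$. Thus $r^{m-1}=\prod_jK_j$. For $m=2$ we have $r=K_1K_2=M$.

**Example 3.** Let $X=\boldsymbol\Lambda F+u$, where $F\sim N(0,\mathbf I_K)$ is independent of $z$ and $K\ge2$. Write the last two coordinates of $F$ as $\sqrt2\,g\,(\cos w,\sin w)'$, with $w\in[0,\pi)$ and $g\in\mathbb R$. Then (2.2) holds with the $K-1$ factors $(F_1,\dots,F_{K-2},g)$, so the index has absorbed one factor.

## 3 Large-panel theory

### 3.1 Technical assumptions

**Assumption 1.** *Almost surely, $\mathsf E(FF'\mid z)=\mathbf I_K$, $\mathsf E(uF'\mid z)=0$ and $\|\mathsf E(uu'\mid z)\|\le c$. The corresponding conditions hold for $(w,G,v)$.*

**Assumption 2.** *(a) The numbers $K,L,c$ and the random vector $(z,F,w,G)$ do not depend on $N$, and $z,w\in\mathbb R^d$.*

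*(b) There is a constant $C_0$ such that, for all large $N$ and all $x,y\in\mathbb R^d$,*

$$\|\mathbf B(x)\|\le C_0\sqrt N,\qquad \|\mathbf B(x)-\mathbf B(y)\|\le C_0\sqrt N\,\|x-y\|,\qquad \mathbf B(x)'\mathbf B(x)\ge (N/C_0)\mathbf I .$$

*The same holds for $\mathbf C$.*

*(c) Almost surely, the conditional laws of $F$ given $z$ and of $G$ given $w$ have Lebesgue densities.*

**Remark 1.** (a) Assumptions 1 and 2(b) correspond to the normalisation (2.3) and to Assumptions 2(a) and 2(c) in WPLL. Sparsity of the error covariance is not used. Loadings defined only on a closed convex set can be extended to $\mathbb R^d$ through the nearest-point map.

(b) Assumption 2(c) is not imposed in WPLL. It cannot be dropped from Theorem 1, since Example 2 has smooth loadings and $K^2$ pervasive unconditional eigenvalues when $m=2$ and $n_1=n_2=K$. The Lipschitz condition cannot be dropped either, since the vector indices of Example 1 can be recoded measurably as scalars.

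(c) We do not require $\mathsf E(FF'\mid z,w)$ to be nonsingular. That condition would exclude the possibility under study, namely that the rival index is built from the factors.

### 3.2 Identification of the index variable

**Theorem 1.** *Let Assumptions 1 and 2 hold with $d=1$.*

*(a) We have $|K-L|\le1$. Put $r=K+2$ if $L=K$, and $r=K\vee L$ otherwise. If $s$ is the common part of $z$ and $w$, then*

$$\lambda_{r+1}\big(\boldsymbol\Sigma_X(s)\big)=o_P(N). \tag{3.1}$$

*(b) If (2.1) is nowhere $(K+2)$-static, then $L=K$ and*

$$\big\|\Pi_{\mathbf B(z)}-\Pi_{\mathbf C(w)}\big\|=o_P(1). \tag{3.2}$$

**Remark 2.** (a) Whatever either index knows beyond the common part saves at most two factors. Example 1 shows that $K+2$ cannot be replaced by $K+1$ in either statement. Example 3 shows that $L\ne K$ can occur.

(b) Proposition 1 in Appendix A.2 describes every failure of (3.2) with $L=K$. On a set of states of positive probability, the limiting loading spaces either lie in a fixed space of dimension $K+1$ or have the tensor form of Example 1.

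(c) Suppose in part (b) that $\liminf_N\|\Pi_{\mathbf B(x)}-\Pi_{\mathbf B(y)}\|>0$ for distinct $x,y$ in the support of $z$. The proof shows that the limiting loading spaces of the two models coincide, so $z$ is a function of $w$. If $\mathbf C$ also separates states, each index is a relabelling of the other, and $\boldsymbol\Sigma_X(z)=\boldsymbol\Sigma_X(w)$ almost surely.

(d) For a model that is nowhere static, let $z$ have a density on $[0,1]$ and take $B_{ik}(x)=\sqrt2\cos(\omega_{ik}x+\varphi_{ik})$. Draw the pairs $(\omega_{ik},\varphi_{ik})$ once, independently and uniformly from $[0,1]\times[0,2\pi]$. For almost every draw,

$$N^{-1}\mathbf B(x)'\mathbf B(y)\to\frac{\sin(x-y)}{x-y}\,\mathbf I_K .$$

This kernel is strictly positive definite. By Lemma 1(c), the model is nowhere $r$-static for every $r$.

WPLL name multiple index variables as a direction for further work. For vector indices we have the following bound.

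**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that the common part of $z$ and $w$ is constant, and that their joint law is not singular with respect to the product of its marginals. Then $\lambda_{r+1}(\boldsymbol\Sigma_X)=o(N)$ for*

$$r=(K\wedge L)+d(d+1).$$

Example 1 attains this value for every $d$ when $K=L\ge d+1$.

### 3.3 Eigenvalue bounds for arbitrary loadings

In Theorems 3 and 4, $N$ is fixed, the indices take values in any standard Borel spaces, and Assumption 2 is not needed.

**Theorem 3.** *Let Assumption 1 hold and $M<\infty$. Write $\lambda_k=\lambda_k(\boldsymbol\Sigma_X)$. Then*

$$\sum_{k:\,\lambda_k>0}\Big(1-\frac{2c}{\lambda_k}\Big)_+^2\le M. \tag{3.3}$$

*In particular, $\lambda_r\le2c/(1-\sqrt{M/r})$ for every integer $r$ with $M<r\le N$. Moreover,*

$$\mathsf E\|u\|^2+\mathsf E\|v\|^2\ge\frac12\sum_{k>4M}\lambda_k. \tag{3.4}$$

**Remark 3.** (a) In Example 2 with $m=2$, the left side of (3.3) tends to $M$ as $N\to\infty$. The inequality is therefore sharp.

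(b) Suppose that, as $N\to\infty$, every fixed eigenvalue of $\boldsymbol\Sigma_X$ diverges, as in Remark 2(d). By (2.5), two indices with a bounded density ratio cannot both be valid with bounded $c$, $\mathsf E\|F\|^4$ and $\mathsf E\|G\|^4$. This applies to $z_t$ and $z_{t-1}$ when their joint density is bounded and their marginal density is bounded below on its support. It also applies to a stationary $z_t$ and rescaled time $t/T$, which are independent at a uniformly drawn date. In this sense the state-varying and time-varying models overlap only in constant-loading models.

(c) If both indices contain a block $y$ of variables, the theorem can be applied conditionally on $y$. When the conditional value of $M$ is bounded, $y$ alone is then a valid index with boundedly many factors. This resembles the intersection property behind the central subspace in regression (Cook, 1998).

Combining the two methods improves $o(N)$ to $O(1)$ in Theorem 1 when the loading space really moves.

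**Corollary 1.** *Let Assumptions 1 and 2 hold with $d=1$ and $L=K$. Suppose that the common part of $z$ and $w$ is constant, that $M<\infty$, and that $\limsup_N\lambda_{K+1}(\boldsymbol\Sigma_X)/N>0$. Then $\lambda_{K+3}(\boldsymbol\Sigma_X)=O(1)$.*

The first $K+2$ principal components then give a representation (1.1) whose error covariance has bounded norm. We do not claim that this error covariance is sparse.

Each further valid index restricts the panel more.

**Theorem 4.** *Let $m\ge2$. Suppose that $X=\mathbf B_j(z_j)F_j+u_j$ satisfies the conditions of Assumption 1 for $j=1,\dots,m$, and that*

$$\mathsf E\big(\|F_j\|^2F_jF_j'\mid z_j\big)\le\kappa_j\mathbf I\quad\text{a.s.}$$

*Suppose also that $(z_1,\dots,z_m)$ has a density bounded by $\bar\ell$ with respect to the product of its marginals. Then $\lambda_r(\boldsymbol\Sigma_X)\le(4m)^3c$ for every integer $r\le N$ with*

$$r^{m-1}>8\,(8m)^{3m}\,\bar\ell\,\prod_{j=1}^m\kappa_j. \tag{3.5}$$

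**Remark 4.** For $K$ conditionally Gaussian factors, $\kappa_j=K+2$. More generally, $\kappa_j=O(K)$ when linear combinations of the factors have uniformly bounded conditional kurtosis. For fixed $m$ and $\bar\ell$, the panel then has a constant-loading representation with $O(K^{m/(m-1)})$ factors. In Example 2, $\kappa_j=K_j$ and $r^{m-1}=\prod_j\kappa_j$. Hence (3.5) is optimal for independent indices, up to a constant depending on $m$.

## 4 Selection of the index variable

Suppose that we observe $X_t$ and candidates $w_t^{(0)},\dots,w_t^{(p)}\in[0,1]$ for $t=1,\dots,T$. One candidate, labelled $w_t^{(0)}=z_t$, is the true index. We take $K$ as known.

Divide $[0,1]$ into equal intervals $I_1,\dots,I_J$, where $J\le N$, and select a candidate that maximises

$$\widehat\Theta(w)=\frac1N\sum_{j=1}^J\sum_{k=1}^K\lambda_k\Big(\frac1T\sum_{t=1}^TX_tX_t'\,1\{w_t\in I_j\}\Big). \tag{4.1}$$

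This is the variation explained by local principal components with a uniform kernel.

The false candidates need not satisfy any model or smoothness condition. We require only that, for each $l\ge1$, there is a measure $\nu_l$ of total mass at most $\gamma$ such that

$$\mathsf E\big[\|F_t\|^2\,1\{w_t^{(l)}\in A\}\mid z_t\big]\le\nu_l(A)\quad\text{a.s., for every Borel set }A. \tag{4.2}$$

A candidate independent of $(z_t,F_t)$ satisfies (4.2) with $\gamma=K$. So does any function of a noisy proxy $z_t+\sigma\varepsilon_t$, with $\gamma=K\{1+(2\pi\sigma^2)^{-1/2}\}$, when $\varepsilon_t$ is independent standard Gaussian noise.

Put $\chi_t=\mathbf B(z_t)F_t$ and

$$\Delta=\frac1{2N}\sum_{k>4\gamma K}\lambda_k\big(\mathsf E\chi_t\chi_t'\big).$$

**Theorem 5.** *Suppose that (2.1) satisfies its parts of Assumptions 1 and 2(b), and that (4.2) holds. Let the observed process be strictly stationary and $\alpha$-mixing, with $\sum_n\alpha(n)^{1/2}\le C_0$ and $\max_i\mathsf EX_{it}^8\le C_0$. There is a constant $C$, depending only on $K$, $c$ and $C_0$, such that if $\Delta\ge C(J^{-2}+\sqrt{J/N})$, then*

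$$\mathsf P(\text{a false candidate maximises (4.1)})\le\frac{C\,pJ^2}{T\Delta^2}. \tag{4.3}$$

**Remark 5.** Let $\gamma$ be fixed, and let $\boldsymbol\Sigma_X$ have more than $4\gamma K$ eigenvalues of order $N$. Weyl's inequality then bounds $\Delta$ away from zero. Selection is consistent if $J\to\infty$, $J=o(N)$ and $pJ^2=o(T)$. In the model of Remark 2(d), the eigenvalue condition holds for every fixed $\gamma$.

## 5 Conclusions

The usual normalisation of the factors does not identify the index variable. For scalar indices, Lipschitz pervasive loadings and factors with conditional densities, however, the loading space can be ambiguous only where the panel is a constant-loading model with at most two extra factors. For arbitrary loadings, Theorems 3 and 4 give sharp bounds under moment and dependence conditions.

Two questions remain open. We do not know whether a version of (3.1) holds for vector indices with a singular joint law. We also have no rate in (3.1) outside the setting of Corollary 1. The selection rule has not been studied numerically, and we do not claim that (4.3) is optimal.

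## Appendix A: Proofs

### Appendix A.1: The limit of a large panel

**Lemma 1.** *Let Assumptions 1 and 2 hold. Every sequence $N\to\infty$ has a subsequence along which the following statements hold, for some separable Hilbert space $\mathbb H$ and linear maps $\mathbf B_\infty(x):\mathbb R^K\to\mathbb H$ and $\mathbf C_\infty(x):\mathbb R^L\to\mathbb H$.*

*(a) All inner products among the columns of $N^{-1/2}\mathbf B(x)$ and $N^{-1/2}\mathbf C(x)$, $x\in\mathbb R^d$, converge to those of $\mathbf B_\infty$ and $\mathbf C_\infty$. The limit maps satisfy Assumption 2(b) with $N$ replaced by $1$.*

*(b) Almost surely, $\chi_\infty:=\mathbf B_\infty(z)F=\mathbf C_\infty(w)G$.*

*(c) If $y$ is a Borel function of $z$, then for each $k$, almost surely,*

$$N^{-1}\lambda_k\big(\boldsymbol\Sigma_X(y)\big)\to\lambda_k\big(\mathsf E[\chi_\infty\otimes\chi_\infty\mid y]\big).$$

*(d) For each finite-dimensional subspace $S\subset\mathbb H$, the event $\{\chi_\infty\in S\}$ is common.*

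**Proof.** (a) The inner products are uniformly bounded and uniformly Lipschitz in their two arguments. By the Arzelà–Ascoli theorem they converge pointwise along a subsequence. The limit is a continuous positive semidefinite kernel on $\mathbb R^d\times\{1,\dots,K+L\}$. Take its reproducing kernel Hilbert space as $\mathbb H$. The bounds in Assumption 2(b) are statements about inner products, so they pass to the limit.

(b) Put $\delta_N=\mathbf B(z)F-\mathbf C(w)G=v-u$ and $\delta=\mathbf B_\infty(z)F-\mathbf C_\infty(w)G$. Then $\|\mathsf E\delta_N\delta_N'\|\le4c$. Let a star denote evaluation at an independent copy of $(z,F,w,G)$. By (a) and Fatou's lemma,

$$\|\mathsf E\,\delta\otimes\delta\|_F^2=\mathsf E\langle\delta,\delta^*\rangle^2\le\liminf N^{-2}\,\mathsf E(\delta_N'\delta_N^*)^2\le\liminf16c^2/N=0 .$$

Hence $\delta=0$ almost surely.

(c) Let $\mu$ be the conditional law of $z$ given $y$. Assumption 1 gives

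$$\boldsymbol\Sigma_X(y)=\int\mathbf B\mathbf B'\,d\mu+\mathsf E(uu'\mid y),$$

and the last term has norm at most $c$. The nonzero eigenvalues of $N^{-1}\int\mathbf B\mathbf B'\,d\mu$ are those of the integral operator on $L^2(\mu;\mathbb R^K)$ with kernel $N^{-1}\mathbf B(x_1)'\mathbf B(x_2)$. By bounded convergence, this operator converges in Hilbert–Schmidt norm. The nonzero eigenvalues of its limit are those of $\int\mathbf B_\infty\mathbf B_\infty^*\,d\mu=\mathsf E[\chi_\infty\otimes\chi_\infty\mid y]$.

(d) If the range of $\mathbf B_\infty(z)$ is not contained in $S$, then $\{f:\mathbf B_\infty(z)f\in S\}$ is a proper subspace of $\mathbb R^K$. It has conditional probability zero by Assumption 2(c). So $\{\chi_\infty\in S\}$ agrees almost surely with an event determined by $z$. The same argument applies to $w$. ∎

From now on, $V(x)$ and $W(x)$ denote the ranges of $\mathbf B_\infty(x)$ and $\mathbf C_\infty(x)$. Their dimensions are $K$ and $L$, and $\chi_\infty\in V(z)\cap W(w)$ almost surely. By Assumption 2(c), for almost every value of $z$,

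$$\mathsf P\big(V(z)\cap W(w)\subset H\mid z\big)=0\quad\text{for every proper subspace }H\subset V(z). \tag{A.1}$$

Define the $K\times K$ matrix

$$\mathbf D_z(x)=\mathbf B_\infty(z)^*\big(\mathbf I-\Pi_{\mathbf C_\infty(x)}\big)\mathbf B_\infty(z).$$

It is Lipschitz in $x$ by Lemma 1(a). The map $\mathbf B_\infty(z)$ carries its kernel bijectively onto $V(z)\cap W(x)$, and $\mathbf D_z(w)F=0$ almost surely.

### Appendix A.2: Some technical lemmas

**Lemma 2.** *Let $\mathbf D:\mathbb R^d\to\mathbb R^{K\times K}$ be Lipschitz. Let $F$ have a Lebesgue density, and let $w$ be any random vector with $\mathbf D(w)F=0$ almost surely. Then:*

*(a) $\operatorname{rank}\mathbf D(w)\le d$ almost surely.*

*If $d=1$, then also:*

*(b) The measure $\mathsf P(w\in\cdot\,,\ \mathbf D(w)\ne0)$ is absolutely continuous.*

*(c) If $\boldsymbol\beta$ is a Borel matrix function with $\boldsymbol\beta(w)F=0$ almost surely, then $\ker\mathbf D(w)\subset\ker\boldsymbol\beta(w)$ almost surely on $\{\mathbf D(w)\ne0\}$.*

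**Proof.** Fix a $q\times q$ minor of $\mathbf D$, and let $O$ be the open set on which it is nonzero. For $x\in O$, solve the corresponding $q$ equations of $\mathbf D(x)f=0$ for $q$ coordinates of $f$. This gives $f=\Phi(x,y)$, where $y\in\mathbb R^{K-q}$ lists the other coordinates. The map $\Phi$ is locally Lipschitz and is linear in $y$. Its range at $x$ contains $\ker\mathbf D(x)$. There are finitely many minors, so it suffices to argue on $\{w\in O\}$.

For (a) we may assume $d<K$ and take $q=d+1$. Then $\Phi$ is defined on a subset of $\mathbb R^{K-1}$, so its image is null in $\mathbb R^K$. The image contains $F$ when $w\in O$. Hence $\mathsf P(w\in O)=0$.

Now let $d=q=1$. Then $\Phi$ maps null subsets of $O\times\mathbb R^{K-1}$ to null subsets of $\mathbb R^K$. Applying this to $\mathcal N\times\mathbb R^{K-1}$, for a null set $\mathcal N\subset O$, proves (b). For (c), apply it to

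$$\big\{(x,y):\ \boldsymbol\beta(x)\Phi(x,\cdot)\not\equiv0,\ \ \boldsymbol\beta(x)\Phi(x,y)=0\big\}.$$

This set is null by Fubini's theorem, because each nonempty section is a proper subspace. ∎

We apply Lemma 2 to $\mathbf D_z$ under the conditional law given $z$. Part (a), together with its counterpart for the other representation, gives

$$\dim\big(V(z)\cap W(w)\big)\ge(K\vee L)-d\quad\text{a.s.} \tag{A.2}$$

**Lemma 3.** *In the setting of Lemma 1, let $d=1$. Let $h\in\mathbb R^n$, $n\ge0$, satisfy $h=\mathbf B_h(z)F=\mathbf C_h(w)G$ almost surely, for Borel functions $\mathbf B_h$ and $\mathbf C_h$. Let $Z$ be a Borel set with*

$$\mathsf P\big(z\in Z,\ V(z)\not\subset W(w)\big)>0 .$$

*Then there are points $x_1,x_2,x_3$ and a Borel set $A\subset Z$, with $\mathsf P(z\in A)>0$, such that:*

*(a) for each $z\in A$, the spaces $V(z)\cap W(x_i)$, $i=1,2,3$, are distinct hyperplanes of $V(z)$;*

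*(b) on $\{z\in A\}$, the vector $(\chi_\infty,h)$ lies almost surely in a fixed subspace of dimension at most $2L-K+2$.*

**Proof.** Let $\widetilde V(z)$ and $\widetilde W(x)$ be the ranges in $\mathbb H\oplus\mathbb R^n$ of the maps

$$f\mapsto\big(\mathbf B_\infty(z)f,\ \mathbf B_h(z)f\big),\qquad g\mapsto\big(\mathbf C_\infty(x)g,\ \mathbf C_h(x)g\big).$$

Their dimensions are $K$ and $L$. Call a pair $(z,x)$ *good* if both $V(z)\cap W(x)$ and $\widetilde V(z)\cap\widetilde W(x)$ have dimension $K-1$. For a good pair, projection on $\mathbb H$ maps the second space bijectively onto the first.

Put

$$\mu_z=\mathsf P\big(w\in\cdot\,,\ V(z)\not\subset W(w)\mid z\big),\qquad \boldsymbol\beta_z(x)=\mathbf B_h(z)-\mathbf C_h(x)\mathbf C_\infty(x)^+\mathbf B_\infty(z),$$

where $+$ denotes the Moore–Penrose inverse. Since $G=\mathbf C_\infty(w)^+\chi_\infty$, we have $\boldsymbol\beta_z(w)F=0$ almost surely. By Lemma 2(a) and (c), for almost every $z$ the pair $(z,x)$ is good for $\mu_z$-almost every $x$. By (A.1), the three hyperplanes $V(z)\cap W(x_i)$ are distinct for $\mu_z^{\otimes3}$-almost every $(x_1,x_2,x_3)$.

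Consider the set of $(z,x_1,x_2,x_3)\in Z\times\mathbb R^3$ with three good pairs and three distinct hyperplanes. It is Borel, being defined by rank conditions. It has full measure for the nonzero measure $\mathsf P_z(dz)\,\mu_z^{\otimes3}$ on $Z\times\mathbb R^3$, where $\mathsf P_z$ is the law of $z$. By Lemma 2(b), that measure is absolutely continuous with respect to the product of $\mathsf P_z$ and Lebesgue measure. The set therefore has positive product measure. Fubini's theorem gives fixed $x_1,x_2,x_3$ whose section $A$ has positive probability. This proves (a), and shows that $K\ge2$.

For $z\in A$, the spaces $\widetilde V(z)\cap\widetilde W(x_i)$, $i=1,2$, are distinct hyperplanes of $\widetilde V(z)$. They span $\widetilde V(z)$, and their intersection has dimension $K-2$. Therefore

$$\widetilde V(z)\subset\widetilde W(x_1)+\widetilde W(x_2),\qquad\dim\big(\widetilde W(x_1)\cap\widetilde W(x_2)\big)\ge K-2 .$$

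The sum has dimension at most $2L-K+2$, which proves (b). ∎

**Proposition 1.** *In the setting of Lemma 3, let $L=K$. There is a Borel set $A\subset Z$ of positive probability on which one of the following holds.*

*(i) The spaces $V(z)$ lie in a fixed space of dimension at most $K+1$.*

*(ii) For a fixed linear injection $\boldsymbol\Lambda:\mathbb R^{K-2}\oplus(\mathbb R^2\otimes\mathbb R^2)\to\mathbb H$ and nonzero vectors $a(z)\in\mathbb R^2$,*

$$V(z)=\boldsymbol\Lambda\big(\mathbb R^{K-2}\oplus(a(z)\otimes\mathbb R^2)\big).$$

**Proof.** Take $A$ from Lemma 3 with $n=0$, and suppose that (i) fails on each of its subsets of positive probability. Write $W_i=W(x_i)$ and $H_i(z)=V(z)\cap W_i$. Let $S$ be the span, and $U$ the intersection, of the spaces $V(z)$, $z\in A$.

For $i\ne j$ we have $S\subset W_i+W_j$, and the latter space has dimension at most $K+2$. Hence $S=W_i+W_j$ and $\dim S=K+2$. It follows that $W_i\cap W_j=H_i(z)\cap H_j(z)$ has dimension $K-2$ and lies in $U$.

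Clearly $\dim U<K$. Suppose that $\dim U=K-1$. For each $z\in A$, one of $H_1(z)$ and $H_2(z)$ differs from $U$, so $V(z)$ lies in $U+W_1$ or in $U+W_2$. Both spaces have dimension at most $K+1$, a contradiction. Thus $\dim U=K-2$ and $U=W_i\cap W_j$.

The images of $W_1,W_2,W_3$ in the four-dimensional space $S/U$ are pairwise complementary planes. The third is the graph of an isomorphism between the first two. In suitable coordinates they are therefore $\mathbb R^2\otimes e_1$, $\mathbb R^2\otimes e_2$ and $\mathbb R^2\otimes(e_1+e_2)$, where $e_1,e_2$ is the standard basis.

The plane $V(z)/U$ is spanned by vectors $a_1\otimes e_1$ and $a_2\otimes e_2$, and it contains a nonzero vector $a\otimes(e_1+e_2)$. So $a_1$ and $a_2$ are multiples of $a$, which gives (ii). ∎

### Appendix A.3: Proofs of the main theorems

**Proof of Theorem 1.** It suffices to prove almost sure convergence along every subsequence provided by Lemma 1. Inequality (A.2) gives $K\wedge L\ge(K\vee L)-1$.

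Among countable unions of events $\{\chi_\infty\in S_i\}$, with $S_i$ deterministic and $\dim S_i\le r$, choose one of maximal probability and call it $\Omega_0$. It is a common event by Lemma 1(d). Write $\Omega_0^c=\{z\in Z\}$, up to a null set. We claim that

$$V(z)=W(w)\quad\text{a.s. on }\Omega_0^c. \tag{A.3}$$

The claim is symmetric in the two representations, so we may assume $L\le K$. Then $r=2L-K+2$, and $V(z)\ne W(w)$ implies $V(z)\not\subset W(w)$. If (A.3) failed, Lemma 3 with $n=0$ would give a subspace of dimension at most $r$ that contains $\chi_\infty$ with positive probability on $\Omega_0^c$. This contradicts maximality.

(a) By (A.3), $1_{\Omega_0^c}\Pi_{\mathbf B_\infty(z)}$ is almost surely a function of $z$ and also a function of $w$. It takes values in the separable space of Hilbert–Schmidt operators, so it is a function of $s$. Each event $\{\chi_\infty\in S_i\}$ is also determined by $s$. Hence the conditional law of $\chi_\infty$ given $s$ is carried by a subspace of dimension at most $r$. Lemma 1(c) now gives (3.1).

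(b) Note that $r\le K+2$. If some $\{\chi_\infty\in S_i\}$ had positive probability, we could write it as $\{z\in A\}$. Lemma 1(c) with $y=1\{z\in A\}$ would then show that (2.1) is $(K+2)$-static on $A$. So $\mathsf P(\Omega_0)=0$, and (A.3) gives $V(z)=W(w)$ almost surely. In particular $L=K$. Finally,

$$\|\Pi_{\mathbf B}-\Pi_{\mathbf C}\|_F^2=2K-2\operatorname{trace}\big\{(\mathbf B'\mathbf B)^{-1}\mathbf B'\mathbf C(\mathbf C'\mathbf C)^{-1}\mathbf C'\mathbf B\big\}.$$

By Lemma 1(a), this converges to the same expression for the limit maps, which is zero. ∎

**Proof of Theorem 2.** By symmetry let $K\le L$, and work along a subsequence from Lemma 1. Let $\mathsf P_w$ be the law of $w$, and let $\ell$ be the density of the absolutely continuous part of the joint law with respect to $\mathsf P_z\otimes\mathsf P_w$. Put $\mu_z=\ell(z,\cdot)\mathsf P_w$. For almost every $z$, this measure is at most the conditional law of $w$.

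Consider the spaces $V(z)\cap W(x_i)$, $i=0,\dots,d$, for $\mu_z^{\otimes(d+1)}$-almost every $(x_0,\dots,x_d)$. By (A.2), each has dimension at least $L-d\ge K-d$. By (A.1), each enlarges the span of its predecessors, unless that span is already $V(z)$. So together they span $V(z)$.

As in Lemma 3, Fubini's theorem for $\mathsf P_z\otimes\mathsf P_w^{\otimes(d+1)}$ gives fixed $x_0,\dots,x_d$ for which these properties hold on a set $A$ of positive probability. Let $S=\sum_iW(x_i)$, so that $V(z)\subset S$ for $z\in A$. Fix $z_0\in A$. Each $W(x_i)$ adds at most $d$ dimensions to $V(z_0)$, so $\dim S\le K+d(d+1)$.

The event $\{\chi_\infty\in S\}$ is common and has positive probability. It therefore has probability one. Lemma 1(c) with constant $y$ completes the proof. ∎

**Proof of Theorem 3.** By Assumption 1, the maps $\mathcal J_1b=b(z)'F$ and $\mathcal J_2g=g(w)'G$ are isometries from $L^2(\mathsf P_z;\mathbb R^K)$ and $L^2(\mathsf P_w;\mathbb R^L)$ into $L^2(\mathsf P)$. Let $P$ and $Q$ be the projections on their ranges.

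The operator $\mathcal R=\mathcal J_1^*\mathcal J_2$ has kernel $\ell(z,w)\mathsf E(FG'\mid z,w)$ with respect to the product law. Its singular values $\sigma_1\ge\sigma_2\ge\cdots$ therefore satisfy $\sum_k\sigma_k^2=M$. With $\mathcal J=(\mathcal J_1,\mathcal J_2)$,

$$P+Q=\mathcal J\mathcal J^*,\qquad \mathcal J^*\mathcal J=\begin{pmatrix}I&\mathcal R\\ \mathcal R^*&I\end{pmatrix}.$$

These two operators are unitarily equivalent on the complements of their kernels. The spectrum of the second above $1$ consists of the eigenvalues $1+\sigma_k$ with $\sigma_k>0$. Hence $\mathcal T=(P+Q-I)_+$ is compact, its positive eigenvalues are the positive $\sigma_k$, and $\|\mathcal T\|_F^2=M$.

For $\eta\in\mathbb R^N$, Assumption 1 gives $(I-P)\eta'X=\eta'u$ and $(I-Q)\eta'X=\eta'v$. Since $\mathcal T\ge P+Q-I$,

$$\langle\eta'X,\mathcal T\eta'X\rangle\ge\mathsf E(\eta'X)^2-\mathsf E(\eta'u)^2-\mathsf E(\eta'v)^2. \tag{A.4}$$

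Let $\eta_k$ be orthonormal eigenvectors of $\boldsymbol\Sigma_X$, and put $\epsilon_k=\mathsf E(\eta_k'u)^2+\mathsf E(\eta_k'v)^2$. The variables $h_k=\eta_k'X/\sqrt{\lambda_k}$ with $\lambda_k>0$ are orthonormal. Using (A.4) and $\mathcal T\ge0$,

$$\sum_{k:\,\lambda_k>0}(1-\epsilon_k/\lambda_k)_+^2\le\sum_k\langle h_k,\mathcal Th_k\rangle^2\le M. \tag{A.5}$$

Since $\epsilon_k\le2c$, this gives (3.3). Keeping its first $r$ terms gives the bound on $\lambda_r$.

By (A.5), at most $4M$ values of $k$ satisfy both $\lambda_k>0$ and $\epsilon_k\le\lambda_k/2$. Summing $\epsilon_k$ over the other values gives (3.4). ∎

**Proof of Corollary 1.** Apply Lemma 1 to a sequence along which $\lambda_{K+1}(\boldsymbol\Sigma_X)/N$ is bounded away from zero. If $V(z)=W(w)$ almost surely, this space is a function of the common part and so is constant. That contradicts Lemma 1(c). Hence Lemma 3 applies with $Z=\mathbb R$.

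Let $\mathcal H$ be the intersection of the ranges of $P$ and $Q$. Take any $K+3$ elements of $\mathcal H$ as the vector $h$ in Lemma 3. By part (b) of that lemma, some nontrivial combination $h_0=b(z)'F=g(w)'G$ vanishes with positive probability. By Assumption 2(c),

$$\{h_0=0\}=\{b(z)=0\}=\{g(w)=0\}\quad\text{a.s.}$$

This event is common, so $h_0=0$ almost surely. Thus $\dim\mathcal H\le K+2$.

The space $\mathcal H$ is the eigenspace of $\mathcal T$ for the eigenvalue $1$. Hence $\sigma_{K+3}<1$, and this number does not depend on $N$. If $\lambda_{K+3}>0$, then (A.4) on the span of $h_1,\dots,h_{K+3}$ and the min–max principle give $\sigma_{K+3}\ge1-2c/\lambda_{K+3}$. So $\lambda_{K+3}\le2c/(1-\sigma_{K+3})$ for every $N\ge K+3$. ∎

**Proof of Theorem 4.** Suppose that $\lambda_r>64m^3c$. We show that (3.5) fails.

Let $Y=(h_1,\dots,h_r)'$ consist of the first $r$ standardised principal components. Then $Y=\mathbf A_j(z_j)F_j+e_j$ for each $j$. With $\mathbf S_j=\mathbf A_j\mathbf A_j'$,

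$$\mathsf EYY'=\mathbf I_r,\qquad\mathsf E\mathbf S_j\le\mathbf I_r,\qquad\mathsf E\|e_j\|^2\le r/(64m^3).$$

Let $\mathcal G$ be the event on which $\|Y\|^2\ge r/4$ and, for all $j$,

$$\|e_j\|\le\|Y\|/(4m),\qquad\|F_j\|^2\le8m\kappa_j .$$

We bound the contribution of its complement to $\mathsf E\|Y\|^2=r$.

- The event $\|Y\|^2<r/4$ contributes at most $r/4$.
- Failure of the bound on $e_j$ contributes at most $16m^2\,\mathsf E\|e_j\|^2\le r/(4m)$.
- When the bound on $e_j$ holds, $\|Y\|^2\le2\|\mathbf A_jF_j\|^2$. Failure of the bound on $F_j$ then contributes at most $2\,\mathsf E(\|\mathbf A_jF_j\|^2\|F_j\|^2)/(8m\kappa_j)\le r/(4m)$.

Summing over $j$ gives

$$\mathsf E\big(\|Y\|^21_{\mathcal G}\big)\ge r/4. \tag{A.6}$$

Fix $x>0$ and put $D=128m^3$. Let $\mathbf P_j$ be the spectral projection of $\mathbf S_j$ for the eigenvalues at least $x/(D\kappa_j)$. It is a function of $z_j$, and $\mathsf E\mathbf P_j\le(D\kappa_j/x)\mathbf I_r$. On $\mathcal G\cap\{\|Y\|^2\ge x\}$,

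$$\|(\mathbf I-\mathbf P_j)Y\|\le\Big(\frac{x}{D\kappa_j}\Big)^{1/2}\|F_j\|+\|e_j\|\le\frac{\|Y\|}{2m}.$$

Telescoping gives $\|Y-\mathbf P_1\cdots\mathbf P_mY\|\le\|Y\|/2$. Hence $\|\mathbf P_1\cdots\mathbf P_m\|_F^2\ge1/4$ on this event.

Now bound the joint law of the indices by $\bar\ell$ times the product law, and integrate over $z_1,\dots,z_m$ in that order. Since $\mathbf P_j^2=\mathbf P_j$,

$$\mathsf E\|\mathbf P_1\cdots\mathbf P_m\|_F^2=\mathsf E\operatorname{trace}(\mathbf P_m\cdots\mathbf P_2\mathbf P_1\mathbf P_2\cdots\mathbf P_m)\le\bar\ell\,r\,(D/x)^m\prod_j\kappa_j .$$

By Markov's inequality,

$$\mathsf P\big(\mathcal G,\ \|Y\|^2\ge x\big)\le4\bar\ell\,r\,(D/x)^m\prod_j\kappa_j .$$

Integrate over $x>0$, using the bound at $r/4$ for all $x<r/4$. This yields

$$\mathsf E\big(\|Y\|^21_{\mathcal G}\big)\le8\bar\ell\,r\,D^m(4/r)^{m-1}\prod_j\kappa_j .$$

Together with (A.6), it gives $r^{m-1}\le8(4D)^m\bar\ell\prod_j\kappa_j$. Since $4D=(8m)^3$, condition (3.5) fails. ∎

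**Proof of Theorem 5.** Below, $C_1$ denotes constants depending only on $K$, $c$ and $C_0$. For a candidate $w$, let $\bar w$ be the label of the interval containing it. For a random $N$-vector $Y$, put

$$\Theta_Y(w)=\max_{\mathbf Q_1,\dots,\mathbf Q_J}N^{-1}\mathsf E\|\mathbf Q_{\bar w}Y\|^2,$$

where the $\mathbf Q_j$ range over projections of rank $K$. By Ky Fan's maximum principle, $\Theta_X$ is the population version of (4.1).

The map $Y\mapsto\Theta_Y(w)^{1/2}$ is a seminorm. Also $\Theta_u(w)\le JKc/N$ and $\Theta_\chi(w)\le\tau:=N^{-1}\mathsf E\|\chi\|^2\le C_1$. Hence, for every candidate,

$$|\Theta_X(w)-\Theta_\chi(w)|\le C_1\sqrt{J/N}. \tag{A.7}$$

For the true index, choose $\mathbf Q_j=\Pi_{\mathbf B(x_j)}$ with $x_j\in I_j$. The Lipschitz condition gives

$$\Theta_\chi(z)\ge\tau-C_1J^{-2}. \tag{A.8}$$

For a false candidate $w=w^{(l)}$, let $G$ consist of the first $K$ standardised principal components of $\chi$ given $\bar w$. Where fewer than $K$ exist, add independent standard Gaussian variables with zero loadings. Then

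$$\chi=\mathbf B(z)F=\mathbf C(\bar w)G+v$$

are two representations satisfying Assumption 1 for some finite error bound, and $\mathsf E\|v\|^2=N(\tau-\Theta_\chi(w))$.

Write $\pi_j=\mathsf P(\bar w=j)$, omitting intervals of probability zero. The density ratio of $(z,\bar w)$ is $\ell(z,j)=\mathsf P(\bar w=j\mid z)/\pi_j$. Condition (4.2) gives

$$\ell(z,j)\,\mathsf E\big(\|F\|^2\mid z,\bar w=j\big)\le\nu_l(I_j)/\pi_j .$$

The conditional Cauchy–Schwarz inequality in (2.4) therefore yields

$$M\le\sum_j\frac{\nu_l(I_j)}{\pi_j}\,\mathsf E\big(\|G\|^21\{\bar w=j\}\big)\le\gamma K .$$

Applying (3.4) to $\chi$ gives $\Theta_\chi(w)\le\tau-\Delta$. With (A.7) and (A.8), and $C$ large enough, every false candidate satisfies

$$\Theta_X(z)-\Theta_X(w)\ge\Delta/2. \tag{A.9}$$

It remains to control the sampling error. Davydov's (1968) inequality states that $|\operatorname{Cov}(U,U')|$ is at most an absolute constant times $\alpha^{1/2}(\mathsf EU^4\,\mathsf EU'^4)^{1/4}$, where $\alpha$ is the mixing coefficient between $U$ and $U'$. So each entry of each matrix in (4.1) has variance at most $C_1/T$. By Weyl's inequality, each eigenvalue changes by at most the Frobenius norm of the sampling error. Summing over the $J$ intervals,

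$$\mathsf E\big(\widehat\Theta(w)-\Theta_X(w)\big)^2\le C_1J^2/T .$$

By (A.9), a false candidate can be a maximiser only if one of these $p+1$ errors is at least $\Delta/4$ in absolute value. Chebyshev's inequality and a union bound give (4.3). ∎
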